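# LOCAL MINIMAX ESTIMATION OF AN INFINITELY SMOOTH DENSITY UNDER CENSORING WITH UNKNOWN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime and a censoring time are linked by an unknown Archimedean copula. Both margins are nonparametric and there are no covariates. We show that, when the lifetime density is infinitely smooth, singularities of the censoring distribution identify the model. For one-parameter copula families we find the exact asymptotics of the local minimax risk and an efficient estimator. A single censoring atom suffices to retain the rate known for independent censoring. If the censoring distribution is rough everywhere, the parametric rate is attained up to a logarithmic factor even with a nonparametric copula generator.

*Key words and phrases:* Copula-graphic estimator, dependent censoring, efficient estimator, Gevrey class, identifiability, local minimax risk.

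## 1. Introduction and some definitions

Let $(T_1,U_1),\dots,(T_n,U_n)$ be independent copies of a pair $(T,U)$. The lifetime $T$ has distribution function $F$ and density $f$, and the censoring time $U$ has distribution function $G$. Follow-up stops at a fixed time $\tau$, so the data are $Z_i=\min(T_i,U_i,\tau)$ and $\Delta_i=1\{Z_i=T_i\}$. We wish to estimate $f(x)$ at a given point $x<\tau$.

Belitser and Levit (2001), continuing Golubev and Levit (1996) and Belitser (1998), found the exact local minimax risk when $T$ and $U$ are independent and $f$ lies in a Gevrey class. Their model treats the two margins very differently: $f$ is infinitely smooth, while $G$ is practically arbitrary. We ask whether independence needs to be assumed at all in such a model, and what it costs to drop it.

Some restriction on the dependence is unavoidable (Tsiatis (1975)). With $\bar F=1-F$, we use the standard Archimedean model

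$$\mathbf P(T>t,\ U>u)=\varphi^{-1}\big(\varphi(\bar F(t))+\varphi(\bar G(u))\big),\tag{1.1}$$

in which independence corresponds to $\varphi=-\log$. For known $\varphi$, the copula-graphic estimator of Zheng and Klein (1995) and Rivest and Wells (2001) recovers $F$. With unrestricted margins, however, every $\varphi$ fits the data equally well.

Existing remedies use parametric margins or covariates. Czado and Van Keilegom (2023) take both margins parametric. Wang (2023) and Lo and Wilke (2024) leave $G$ free but, in the absence of covariates, take $F$ parametric. Covariates are used by Heckman and Honoré (1989), by Deresa and Van Keilegom (2024) and, with nonparametric generator and margins, by Tedesco (2026). We know of no earlier result that identifies $F$ when the dependence is unknown, both margins are nonparametric and there are no covariates.

Smoothness of $f$ makes this possible. Suppose that some subjects drop out at a scheduled visit. If they are the frailer ones, the death rate among those who remain falls abruptly at that time. A smooth $f$ cannot produce such a fall, so its size measures the dependence. Kinks and finer singularities of $G$ act in the same way.

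Identification through a mismatch of smoothness is familiar from discontinuity and kink designs (Hahn *et al.* (2001), Card *et al.* (2015)) and from semiparametric deconvolution (Butucea and Matias (2005)). Our preliminary estimator of the dependence is a nonparametric counterpart of the minimum distance estimators of Wang and of Lo and Wilke. The Gevrey cut-offs and the use of the van Trees inequality follow Belitser and Levit (2001).

For a real functional $\Phi$ of the unknown parameter $p$ and a neighbourhood $V$ in the parameter space, the *local minimax risk* is

$$r_n(V)=\inf_{\Phi_n}\ \sup_{p\in V}E_p(\Phi_n-\Phi(p))^2,$$

where $\Phi_n$ ranges over all estimators. An estimator is *efficient* at $p_0$ if it attains the asymptotics of $r_n(V)$ as first $n\to\infty$ and then $V\downarrow p_0$.

## 2. Main results

Write $\hat g(t)=\int e^{ity}g(y)dy$. The letter $C$ denotes positive constants that may change from one occurrence to the next.

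**Definition 2.1.** Fix $P,\delta>0$ and $0<r<1$, and put

$$\|g\|_\delta^2=\frac1{2\pi}\int e^{2\delta|t|^r}|\hat g(t)|^2dt,\qquad a_n=\Big(\frac{\log n}{2\delta}\Big)^{1/r}.\tag{2.1}$$

The class $\mathcal F_\delta$ of Belitser and Levit consists of the densities with $\|f\|_\delta^2<P$.

**Definition 2.2.** A *generator* is a convex $C^\infty$ bijection $\varphi:(0,1]\to[0,\infty)$ with $w=-\varphi'>0$. We put $\ell=\log w$.

Throughout, $J=[t_0,\tau]$ is a known interval with $x$ in its interior. The density $f$ is infinitely differentiable and is positive on $J$. We assume $G(t_0)=0$ and $G(\tau)<1$. An atom of $G$ at $\tau$ can be moved to the right without affecting the data, so we take $G$ continuous at $\tau$.

For $t\in J$ let $S(t)=\mathbf P(\min(T,U)>t)$ and $H(t)=\mathbf P(t_0<Z\le t,\Delta=1)$. From (1.1) and its derivative in $t$,

$$\varphi(S)=\varphi(\bar F)+\varphi(\bar G),\qquad h:=H'=f\,w(\bar F)/w(S).\tag{2.2}$$

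Consider first a family of generators $\varphi_\theta$, indexed by a compact interval $\Theta$, such that:

(i) $\varphi_\theta(s)$ is infinitely differentiable on $\Theta\times(0,1]$;

(ii) $\partial_\theta\partial_s\ell_\theta(s)\ne0$ on $\Theta\times(0,1)$.

Condition (ii) says that the cross-ratio function $-s\ell_\theta'(s)$ of Oakes (1989) has a nonzero derivative in $\theta$. Both conditions hold for the Frank, Clayton ($\theta\ge0$) and Ali–Mikhail–Haq ($\theta<1$) families.

**Definition 2.3.** Let $BV_0$ be the space of right-continuous functions of bounded variation on $J$ that are continuous at $\tau$. For $k\ge1$, let $BV_k$ be the space of their $k$-fold primitives. The norm is $\sum_{j\le k}\sup|g^{(j)}|+\operatorname{Var}g^{(k)}$. For $g\in BV_k$ and $t_0<c<\tau$ put

$$[g]_c=g^{(k)}(c)-g^{(k)}(c-).$$

Let $\mathcal P_k$ be the set of triples $p=(f,\theta,G)$ with $f\in\mathcal F_\delta$, $\theta$ interior to $\Theta$, and $G\in BV_k$ vanishing near $t_0$. It carries the product topology. On $\mathcal F_\delta$ one may use either the norm $\|\cdot\|_1$ or the norm $\|\cdot\|_1+\|\cdot\|_\delta$; the results hold for both.

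Membership in $BV_0$ places no restriction on $G$.

Given $p$ and a trial value $\vartheta\in\Theta$, define $F_\vartheta$ and $G_\vartheta$ on $J$ by the copula-graphic formulas

$$\varphi_\vartheta(\bar F_\vartheta(t))=\varphi_\vartheta(S(t_0))+\int_{(t_0,t]}w_\vartheta(S_-)\,dH,\qquad \varphi_\vartheta(\bar G_\vartheta)=\varphi_\vartheta(S)-\varphi_\vartheta(\bar F_\vartheta),\tag{2.3}$$

where $S_-(y)=S(y-)$. By (2.2), $F_\theta=F$ and $G_\theta=G$. Put

$$f_\vartheta=F_\vartheta',\qquad v_\vartheta=f_\vartheta^2/h,\qquad v=v_\theta,\qquad D=\partial_\vartheta f_\vartheta|_{\vartheta=\theta}.$$

With $\dot\ell=\partial_\theta\ell_\theta$ and $w=w_\theta$, differentiation of (2.3) gives

$$D(t)=\frac{d}{dt}\Big\{\frac1{w(\bar F(t))}\int_{t_0}^t\big(\dot\ell(S)-\dot\ell(\bar F)\big)w(\bar F)\,dF\Big\}.\tag{2.4}$$

To treat the density and the dependence parameter together, we estimate

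$$\Phi(p)=\alpha f(x)+\gamma\theta$$

for fixed real $\alpha,\gamma$. Let $\mathcal L(y,z)=(y-z)/\log(y/z)$ be the logarithmic mean, with $\mathcal L(y,y)=y$. Define

$$I(p)=\frac1{\pi(2k+1)}\sum_{t_0<c<\tau}\frac{[D]_c^2}{\mathcal L(v(c-),v(c))},\qquad
\sigma^2(p)=\frac{\alpha^2v(x)}{\pi}\,1\{k=0\}+\frac{(\alpha D(x)+\gamma)^2}{I(p)},\tag{2.5}$$

with $0/0=0$ and $b/0=\infty$ for $b>0$. By Lemma 3.1 below, $I(p)>0$ exactly when $G^{(k)}$ has a jump.

We now construct the estimator. Let $M_n=\exp\sqrt{\log n}$. Let $\mathcal K_n$ be the set of functions $\kappa$ on the line that vanish outside $J$, have Lipschitz constant at most $M_n$, and satisfy

$$\Big|\int\kappa g-\alpha g(x)\Big|\le n^{-1/2}\|g\|_\delta\quad\text{whenever }\|g\|_\delta<\infty.\tag{2.6}$$

This set is convex and compact in $C(J)$.

Let $\tilde S,\tilde H$ be the empirical versions of $S,H$ based on the first $\lceil n/\log n\rceil$ observations, extended to $\tau$ by continuity. Substituting them in (2.3) gives $\tilde F_\vartheta$. The remaining observations give $\check F_\vartheta$ in the same way.

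*Step 1.* Choose the value at which the kernels agree best:

$$\tilde\theta\in\arg\min_{\vartheta\in\Theta}\Omega(\tilde F_\vartheta),\qquad \Omega(F)=\max_{\kappa_1,\kappa_2\in\mathcal K_n}\int(\kappa_1-\kappa_2)\,dF .$$

*Step 2.* At $\vartheta=\tilde\theta$, let $\tilde\kappa\in\mathcal K_n$ minimize

$$\tilde Q_\vartheta(\kappa)=\int\kappa^2\Big(\frac{w_\vartheta(\tilde S_-)}{w_\vartheta(1-\tilde F_\vartheta)}\Big)^2d\tilde H
\quad\text{subject to}\quad\Big|\gamma+\int\kappa\,d(\partial_\vartheta\tilde F_\vartheta)\Big|\le n^{-1/4}.$$

*Step 3.* Put

$$\Phi_n^*=\gamma\tilde\theta+\int\tilde\kappa\,d\check F_{\tilde\theta},\tag{2.7}$$

truncated to $[-n,n]$. Minimizers are chosen measurably, and $\Phi_n^*=0$ if some step is undefined.

The estimator uses neither $P$, nor $k$, nor the positions of the singularities of $G$.

**Theorem 2.1.** *Let $p_0=(f_0,\theta_0,G_0)\in\mathcal P_k$. Suppose that $G_0$ is continuous at $x$ and that $G_0^{(k)}$ has at least one jump. Then, for every sequence $p_n\to p_0$ in $\mathcal P_k$,*

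$$\limsup_{n\to\infty}\ n\,a_n^{-2k-1}E_{p_n}\big(\Phi_n^*-\Phi(p_n)\big)^2\le\sigma^2(p_0).$$

The matching lower bound does not require a jump.

**Theorem 2.2.** *Let $p_0\in\mathcal P_k$, with $G_0$ continuous at $x$. For every neighbourhood $V$ of $p_0$,*

$$\liminf_{n\to\infty}\ n\,a_n^{-2k-1}r_n(V)\ge\sigma^2(p_0).$$

**Corollary 2.1.** *Under the conditions of Theorem 2.1, the estimator (2.7) is efficient and*

$$\lim_{V\downarrow p_0}\liminf_{n\to\infty}\frac{n\,r_n(V)}{a_n^{2k+1}}=\lim_{V\downarrow p_0}\limsup_{n\to\infty}\frac{n\,r_n(V)}{a_n^{2k+1}}=\sigma^2(p_0).$$

*Remark 2.1.* Take $\Phi=f(x)$ and $k=0$. At independence $v=f/\bar G$, so the first term of $\sigma^2a_n/n$ is exactly the risk found by Belitser and Levit. The second term is the price of not knowing the dependence. Provided $D(x)\ne0$, their rate $(\log n)^{1/r}/n$ survives if and only if $G$ has an atom.

*Remark 2.2.* Uniform or exponential censoring that starts at a time inside $J$ corresponds to $k=1$. The rate is then $(\log n)^{3/r}/n$. For any $k$, the choice $\Phi=\theta$ shows that the dependence parameter is estimated with exact risk $a_n^{2k+1}/(nI)$.

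*Remark 2.3.* In the Frank family at independence, $\dot\ell(s)=-s/2$. Suppose that the only censoring before $\tau$ is an atom of mass $b$ at $c<x$. For $\Phi=f(x)$, formulas (2.4) and (2.5) give

$$\sigma^2=\frac{f(x)}{\pi(1-b)}+\frac{\pi f(x)^2}{f(c)}\,\frac{b}{(1-b)|\log(1-b)|}\Big(\frac{2\bar F(x)}{\bar F(c)}-1\Big)^2 .$$

In general the second term does not vanish as $b\to0$. A small atom causes little bias, but it also carries little information about the dependence.

We now dispense with the parametric family. Call $c\in(t_0,\tau)$ a *singular point* of $G$ if $G$ is not $C^\infty$ on any neighbourhood of $c$.

**Theorem 2.3.** *Suppose that two triples $(\varphi_i,F_i,G_i)$, $i=1,2$, give the same law of $(Z,\Delta)$.*

(a) *The equation $\ell_1'(s)=\ell_2'(s)$ has at least as many solutions in $[S(\tau),S(t_0)]$ as $G_1$ has singular points. In particular, if both generators are real analytic on $(0,1)$ and $G_1$ has infinitely many singular points, then the copulas coincide, and $F_1=F_2$ and $G_1=G_2$ on $J$.*

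(b) *If $G_1$ is continuous and every point of $(t_0,\tau)$ is singular, then $F_1=F_2$ on $J$, whatever the generators.*

Part (b) has a quantitative form.

**Definition 2.4.** For $M>1$, let $\mathcal R_M$ be the set of triples $(\varphi,f,G)$ with $f\in\mathcal F_\delta$ such that:

- $f\ge1/M$ and $S\ge1/M$ on $J$;
- $|\ell^{(j)}|\le M^{j+1}(j!)^{1/r}$ on $[1/M,1]$ for all $j\ge0$;
- on every subinterval of $J$ of length $\eta$, the oscillation of $G$ is at most $M\eta^{1/M}$, and the uniform distance from $G$ to the affine functions is at least $\eta^{2-1/M}/M$.

**Theorem 2.4.** *There are estimators $f_n^*$ and a constant $C$ such that, for $n\ge3$,*

$$\sup_{\mathcal R_M}E\sup_{y\in J}\big(f_n^*(y)-f(y)\big)^2\le C(\log n)^C/n .$$

*Remark 2.4.* The condition on $G$ holds almost surely, for some $M$, if the density of $G$ on $J$ is a nonconstant affine function of a Brownian path. To see this, divide each dyadic interval of length $\eta$ into five equal parts. The five second differences of integrated Brownian motion are independent normal variables with variance of order $\eta^3$. They are all below $\eta^{7/4}$ in modulus with probability $O(\eta^{5/4})$, and the Borel–Cantelli lemma applies. We do not determine the best power of the logarithm in Theorem 2.4.

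## 3. Auxiliary results

**Lemma 3.1.** *Let $p\in\mathcal P_k$ and $\vartheta\in\Theta$.*

(a) *$G_\vartheta$ is nondecreasing and vanishes near $t_0$. With $F_\vartheta=F$ to the left of $t_0$, the triple $(\varphi_\vartheta,F_\vartheta,G_\vartheta)$ gives the same law of $(Z,\Delta)$ as $p$.*

(b) *The functions $S$, $h$, $G_\vartheta$, $v_\vartheta$, $1/v_\vartheta$ and $\partial_\vartheta^jf_\vartheta$, $j=0,1,2$, depend continuously on $(p,\vartheta)$ as elements of $BV_k$.*

(c) *$[D]_c\ne0$ if and only if $[G]_c\neq0$. The same is true of $[f_\vartheta]_c$ when $\vartheta\ne\theta$.*

PROOF. (a) The measure $-dS-dH$ is the law of the observations censored before $\tau$. It is nonnegative and vanishes near $t_0$. By (2.3) and the chain rule, the same holds for $d\varphi_\vartheta(\bar G_\vartheta)$. Formula (2.2), applied to the new triple, returns $S$ and $h$.

(b) By Fourier inversion, $L_1$ convergence within $\mathcal F_\delta$ implies uniform convergence of every derivative. Multiplication and integration are continuous on $BV_k$. Superposition with a smooth function $\Psi$ preserves bounded sets of functions whose values stay in a compact subset of its domain. It is therefore continuous, because

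$$\Psi(g_1)-\Psi(g_2)=(g_1-g_2)\cdot\int_0^1\nabla\Psi(g_2+s(g_1-g_2))\,ds .$$

All the listed functions are built from $f,F,G,\theta,\vartheta$ by these operations.

(c) By (2.2) and (2.3),

$$\log f_\vartheta=(\ell_\vartheta-\ell_\theta)(S)+\log\frac{f\,w_\theta(\bar F)}{w_\vartheta(\bar F_\vartheta)} .$$

The last term and its derivative in $\vartheta$ belong to $C^k(J)$. In particular $D/f-\dot\ell(S)\in C^k(J)$. By (ii), the functions $\dot\ell$ and $\ell_\vartheta-\ell_\theta$, $\vartheta\ne\theta$, have nonvanishing derivatives on $(0,1)$. Hence each of the two jumps is nonzero exactly when $[S]_c\ne0$. By (2.2), this happens exactly when $[G]_c\ne0$. □

The next lemma applies to either subsample. We write it for the first, and denote the subsample size by $n'$. Let $\mathcal E$ be the event that $\tilde S-S$ and $\tilde H-H$ are bounded on $J$ by $(\log n)/\sqrt{n'}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbf P(\mathcal E^c)=O(n^{-4})$.

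**Lemma 3.2.** *Let $p=p_n\to p_0$ in $\mathcal P_k$. For large $n$, the following hold uniformly in $\vartheta\in\Theta$ and $\kappa\in\mathcal K_n$.*

(a) *On $\mathcal E$, the quantities $\int\kappa\,d\tilde F_\vartheta$, $\int\kappa\,d(\partial_\vartheta\tilde F_\vartheta)$ and $\tilde Q_\vartheta(\kappa)$ are within $n^{-1/2+o(1)}$ of $\int\kappa f_\vartheta$, $\int\kappa\,\partial_\vartheta f_\vartheta$ and $\int\kappa^2v_\vartheta$, respectively.*

(b) *For every $\varepsilon>0$,*

$$n'E\Big[\Big(\int\kappa\,d(\tilde F_\vartheta-F_\vartheta)\Big)^2;\mathcal E\Big]\le(1+\varepsilon)\int\kappa^2v_\vartheta+C_\varepsilon .$$

PROOF. (a) For integrals over subintervals of $J$,

$$\Big|\int\tilde g\,d\tilde H-\int g\,dH\Big|\le\|\tilde g-g\|_\infty+C(\|g\|_\infty+\operatorname{Var}g)\|\tilde H-H\|_\infty .$$

On $\mathcal E$ the function $\tilde S$ is bounded away from zero. Hence $\tilde F_\vartheta-F_\vartheta$ and its $\vartheta$-derivative are uniformly at most $n^{-1/2+o(1)}$. Since $M_n=n^{o(1)}$, integration by parts gives the first two claims. The displayed inequality gives the third.

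(b) Write $w=w_\vartheta$ and $\omega=1/w(\bar F_\vartheta)$. Taylor expansion of (2.3) gives $\tilde F_\vartheta-F_\vartheta=\omega\Xi+R$, where

$$\Xi(t)=-w(S(t_0))(\tilde S-S)(t_0)+\int_{t_0}^tw'(S)(\tilde S-S)h\,dy+\int_{(t_0,t]}w(S_-)\,d(\tilde H-H).$$

On $\mathcal E$ the remainder satisfies

$$|R(t)|\le n^{-1+o(1)}+C\Big|\int_{(t_0,t]}w'(S_-)(\tilde S_--S_-)\,d(\tilde H-H)\Big| .$$

The last integral is a V-statistic whose kernel is bounded and centred in each argument. Its second moment is therefore $O(n'^{-2})$, uniformly in $t$. It follows that $\int\kappa\,dR=-\int\kappa'R$ has second moment at most $n^{-2+o(1)}$ on $\mathcal E$.

The main term is

$$\int\kappa\,d(\omega\Xi)=\int\kappa\,\omega\,w(S_-)\,d(\tilde H-H)+\int\kappa\big\{\omega w'(S)h(\tilde S-S)+\omega'\Xi\big\}dy .$$

Since $f_\vartheta=\omega w(S)h$, the first integral is centred with variance at most $\int\kappa^2v_\vartheta/n'$. The function in braces is an average of independent centred functions with bounded $BV_0$ norms. Integrating by parts, the second integral has root mean square at most

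$$Cn'^{-1/2}\sup_{z\in J}\Big|\int_{t_0}^z\kappa\Big| .$$

Apply (2.6) to the convolution of $1_{[t_0,z]}$ with a fixed narrow Gaussian density. For any $\varepsilon'>0$ this gives $\sup_z|\int_{t_0}^z\kappa|\le\varepsilon'\|\kappa\|_2+C_{\varepsilon'}$. Since $v_\vartheta$ is bounded below, Minkowski's inequality completes the proof. □

Let $e_k$ be the real $L_2$ function with $\hat e_k(t)=(-it)^{-k-1}1\{|t|>1\}$. It is the high-frequency part of a unit jump in the $k$th derivative.

The next lemma produces the logarithmic mean in (2.5). Its proof uses the classical solution of a scalar Riemann–Hilbert problem. Related calculations for orthogonal polynomials with a discontinuous weight appear in Foulquié Moreno *et al.* (2011).

**Lemma 3.3.** *Let $v_*$ equal $v_->0$ on the negative half-line and $v_+>0$ on the positive half-line, with $v_-=v_+$ if $k\ge1$. There is a real $\rho\in L_2$ such that $e_k-\rho$ has spectrum in $[-1,1]$, the Fourier transform of $\rho/v_*$ vanishes on $(-1,1)$, and*

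$$\int\frac{\rho^2}{v_*}=\int\frac{\rho\,e_k}{v_*}=\frac1{\pi(2k+1)\mathcal L(v_-,v_+)} .$$

PROOF. If $v_-=v_+$, take $\rho=e_k$. Otherwise $k=0$. Define $\beta$ by $e^{2\pi\beta}=v_-/v_+$, and let

$$X(z)=\Big(\frac{z-1}{z+1}\Big)^{i\beta}$$

with the principal branch. This function is bounded and analytic off $[-1,1]$. Its upper and lower boundary values on $(-1,1)$ are $e^{\mp\pi\beta}((1-t)/(1+t))^{i\beta}$. Put

$$\Psi_\pm(z)=\frac{X(z)-e^{\mp\pi\beta}}{-2iz\sinh\pi\beta},\qquad\pm\operatorname{Im}z>0 .$$

These functions extend analytically to $0$ and are $O(1/(1+|z|))$. They therefore belong to the Hardy spaces $H^2$ of their half-planes. By the Paley–Wiener theorem, $\Psi_+$ and $-\Psi_-$ are the Fourier transforms of $\rho1_{(0,\infty)}$ and $\rho1_{(-\infty,0)}$ for some $\rho\in L_2$. This $\rho$ is real because $\overline{X(-\bar z)}=X(z)$.

For $|t|>1$ we have $\hat\rho=\Psi_+-\Psi_-=1/(-it)$. For $|t|<1$, the transform $\Psi_+/v_+-\Psi_-/v_-$ of $\rho/v_*$ vanishes by the choice of $\beta$. The two integrals in the lemma are therefore equal.

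Finally, $\mathrm{p.v.}\int\Psi_\pm(t)\,dt/t=\pm i\pi\Psi_\pm(0)$ and $\Psi_\pm(0)=\beta e^{\mp\pi\beta}/\sinh\pi\beta$. Parseval's identity gives

$$\int\frac{\rho\,e_0}{v_*}=\frac1{2\pi i}\,\mathrm{p.v.}\!\int\Big(\frac{\Psi_+}{v_+}-\frac{\Psi_-}{v_-}\Big)\frac{dt}t=\frac12\Big(\frac{\Psi_+(0)}{v_+}+\frac{\Psi_-(0)}{v_-}\Big)=\frac{2\beta}{v_--v_+}.\qquad\square$$

## 4. Approximation lemma

At frequencies just above $a_n$, a member of $\mathcal F_\delta$ is negligible, while a jump in a derivative is still visible. This section makes that separation precise.

A *cut-off* is a compactly supported function $\chi$ with $0\le\chi\le1$ and $|\hat\chi(t)|\le C\exp(-|t|^{r'}/C)$ for some $r'>r$. There is a cut-off equal to one on any given compact interval and supported in any given neighbourhood of it: convolve an indicator with a narrow Gevrey bump, such as (2.2) of Belitser and Levit (2001). Subadditivity of $|t|^r$ and Young's inequality give $\|\chi g\|_\delta\le C\|g\|_\delta$.

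Let $g^{>a}$ be the function with Fourier transform $\hat g(t)1\{|t|>a\}$, and put $\psi^{a,c}(y)=a^{1/2}\psi(a(y-c))$. Let $\psi_1,\psi_2\in L_2$, $g\in BV_0$ and $c,c'\in(t_0,\tau)$. As $a\to\infty$, the function $\psi_1^{a,c}$ concentrates at $c$ and tends weakly to zero, and

$$\int_J\psi_1^{a,c}\psi_2^{a,c'}g\ \longrightarrow\ 1\{c=c'\}\Big(g(c-)\int_{-\infty}^0\psi_1\psi_2+g(c)\int_0^\infty\psi_1\psi_2\Big).\tag{4.1}$$

Let $K$ and $\psi$ be real functions with $\hat K,\hat\psi\in C_c^\infty$, such that $\hat K=1$ and $\hat\psi=0$ near $[-1,1]$. Let $\chi$ be a cut-off supported in $(t_0,\tau)$ and equal to one near $x$ and $c$. Define

$$K_n=a_n^{1/2}\chi K^{a_n,x},\qquad\psi_n=a_n^{k+1/2}\chi\,\psi^{a_n,c}.\tag{4.2}$$

**Lemma 4.1. (Approximation Lemma)**

(a) *For large $n$, the set $\mathcal K_n$ contains $\alpha K_n$ plus any linear combination, with bounded coefficients, of a fixed finite number of sequences of the form $\psi_n$.*

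(b) *The functionals $g\mapsto\int K_ng$ and $g\mapsto\int\psi_ng$ are uniformly bounded on $BV_k$. For $g\in BV_k$ we have $\int\psi_ng\to[g]_c\int\psi e_k$. If $g$ is continuous at $x$, then also $\int K_ng\to g(x)$.*

(c) *Let $g$ be compactly supported and of class $BV_k$ on the line, and let $N$ be a finite set. Then*

$$\lim_{a\to\infty}\Big\|a^{k+1/2}g^{>a}-\sum_{c\in N}[g]_c\,e_k^{a,c}\Big\|_2^2=\|e_k\|_2^2\sum_{c\notin N}[g]_c^2 .$$

PROOF. (a) Choose $b>1$ such that $\hat K=1$ and $\hat\psi=0$ on $[-b,b]$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\Big|\int K_ng-g(x)\Big|+\Big|\int\psi_ng\Big|\le Ca_n^k\int_{|t|>ba_n}|\widehat{\chi g}|\le n^{-b^r/2+o(1)}\|g\|_\delta .$$

This implies (2.6). The Lipschitz constants are $O(a_n^{k+2})=o(M_n)$.

(c) Let $\nu$ be the finite signed measure $dg^{(k)}$. Since $\hat g=(-it)^{-k-1}\hat\nu$,

$$a^{k+1/2}g^{>a}=\int e_k^{a,y}\,\nu(dy).\tag{4.3}$$

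Let $\nu'$ be $\nu$ with its atoms in $N$ removed. The squared norm in (c) equals $\iint\langle e_k^{a,y},e_k^{a,z}\rangle\,\nu'(dy)\nu'(dz)$. The integrand is bounded, equals $\|e_k\|_2^2$ on the diagonal, and tends to zero off it. Dominated convergence gives the claim.

(b) The statements about $K_n$ follow from $K\in L_1$ and $\int K=1$. Apply (4.3) to $\chi g$. Since $\psi^{a_n,c}$ has no spectrum in $[-a_n,a_n]$,

$$\int\psi_ng=\int\langle\psi^{a_n,c},e_k^{a_n,y}\rangle\,d(\chi g)^{(k)}(y).$$

This gives the uniform bound, and dominated convergence gives the limit. □

## 5. Proofs of theorems

PROOF OF THEOREM 2.1. Quantities without the subscript $0$ refer to $p=p_n$. Let $\mathcal E_1,\mathcal E_2$ be the events $\mathcal E$ of the two subsamples.

**Proposition 5.1.** *On $\mathcal E_1$, $|\tilde\theta-\theta|\le n^{-1/2+o(1)}$.*

PROOF. Write $f_\vartheta-f=(\vartheta-\theta)Y_{p,\vartheta}$, where $Y_{p,\vartheta}$ is the average of $\partial_\zeta f_\zeta$ over $\zeta$ between $\theta$ and $\vartheta$, and $Y_{p,\theta}=D$. Fix $c$ with $[G_0]_c\ne0$. By Lemma 3.1, the family $\{Y_{p_0,\vartheta}:\vartheta\in\Theta\}$ is compact in $BV_k$ and its jumps at $c$ are bounded away from zero. Moreover, $Y_{p_n,\vartheta}\to Y_{p_0,\vartheta}$ in $BV_k$, uniformly in $\vartheta$.

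Take $\psi$ in (4.2) with $\int\psi e_k\ne0$. Uniformly bounded functionals that converge pointwise converge uniformly on compact sets. Hence Lemma 4.1(b) gives $\inf_\vartheta|\int\psi_nY_{p,\vartheta}|\ge1/C$ for large $n$. By Lemma 4.1(a), $\psi_n$ is a difference of two members of $\mathcal K_n$. Therefore

$$|\tilde\theta-\theta|\le C\big(\Omega(F_{\tilde\theta})+\Omega(F)\big).$$

By Step 1 and Lemma 3.2(a), $\Omega(F_{\tilde\theta})\le\Omega(F)+n^{-1/2+o(1)}$. By (2.6), $\Omega(F)\le2\sqrt{P/n}$. □

**Proposition 5.2.** *For every $\varepsilon>0$ and all large $n$ there is $\kappa_n\in\mathcal K_n$ with*

$$\gamma+\int\kappa_nD=0,\qquad\int\kappa_n^2v_0\le(\sigma^2(p_0)+\varepsilon)\,a_n^{2k+1}.$$

PROOF. Let $N$ be a finite set of jump points of $G_0^{(k)}$. For $c\in N$, let $v_{*c}$ and $\rho_c$ be the functions of Lemma 3.3 with $v_-=v_0(c-)$ and $v_+=v_0(c)$. The transform of $[D_0]_c\,\rho_c/v_{*c}$ vanishes on $(-1,1)$. This function can therefore be approximated in $L_2$ by a function $\psi_c$ admissible in (4.2).

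Let $W_n$ be the sum over $c\in N$ of the corresponding functions $\psi_n$. Since $D\to D_0$ in $BV_k$, Lemma 4.1(b) and (4.1) give

$$\int W_nD\to\sum_{c\in N}[D_0]_c\int\psi_ce_k,\qquad a_n^{-2k-1}\int W_n^2v_0\to\sum_{c\in N}\int\psi_c^2v_{*c}.$$

By Lemma 3.3, both limits can be made arbitrarily close to $I(p_0)>0$ by the choice of $N$ and the $\psi_c$.

Choose $K$ with $\int K^2$ close to $1/\pi$, and put

$$\kappa_n=\alpha K_n-\frac{\gamma+\alpha\int K_nD}{\int W_nD}\,W_n .$$

Then $\gamma+\int\kappa_nD=0$. The numerator tends to $\gamma+\alpha D_0(x)$, so $\kappa_n\in\mathcal K_n$ by Lemma 4.1(a).

We have $a_n^{-1}\int K_n^2v_0\to v_0(x)\int K^2$. If $k\ge1$, the term $\alpha K_n$ is thus negligible. If $k=0$, then $x\notin N$, and the cross term is $o(a_n)$ by (4.1). In both cases the required bound follows. □

We return to the theorem. On $\mathcal E_1$, Proposition 5.1 and Lemmas 3.1(b) and 3.2(a) show that, uniformly over $\mathcal K_n$, the integral in the constraint of Step 2 is within $n^{-1/2+o(1)}$ of $\int\kappa D$. They also show that $v_{\tilde\theta}/v_0\to1$ uniformly on $J$. Hence $\kappa_n$ is feasible in Step 2, and for large $n$

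$$\Big|\gamma+\int\tilde\kappa D\Big|\le2n^{-1/4},\qquad\int\tilde\kappa^2v_{\tilde\theta}\le(\sigma^2(p_0)+2\varepsilon)a_n^{2k+1}.\tag{5.1}$$

Before truncation, the error of (2.7) is

$$\int\tilde\kappa\,d(\check F_{\tilde\theta}-F_{\tilde\theta})+\Big\{\gamma(\tilde\theta-\theta)+\int\tilde\kappa(f_{\tilde\theta}-f)\Big\}+\Big\{\int\tilde\kappa f-\alpha f(x)\Big\}.$$

The third term is $O(n^{-1/2})$ by (2.6). The second equals

$$(\tilde\theta-\theta)\Big(\gamma+\int\tilde\kappa D\Big)+O\big(M_n(\tilde\theta-\theta)^2\big),$$

which is $o(n^{-1/2})$ on $\mathcal E_1$. For the first term, condition on the first subsample and apply Lemma 3.2(b) and (5.1). Its second moment on $\mathcal E_1\cap\mathcal E_2$ is at most

$$(1+\varepsilon)\big(\sigma^2(p_0)+2\varepsilon+o(1)\big)a_n^{2k+1}/n .$$

For large $n$, truncation does not increase the error. It also makes the contribution of $(\mathcal E_1\cap\mathcal E_2)^c$ of order $O(n^{-2})$. Let $\varepsilon\to0$. □

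PROOF OF THEOREM 2.2. We drop the subscript $0$. Along the path $(F_\vartheta,\vartheta,G_\vartheta)$ the law of the data does not change, but $f_\vartheta$ need not be smooth. We follow this path as closely as the class $\mathcal F_\delta$ permits.

Choose $\tau'>\tau$ with $f>0$ on $[t_0,\tau']$. By (2.4), $D$ vanishes near $t_0$. Extend it to a $BV_k$ function with compact support in $(t_0,\tau')$, with $\int D=0$ and with no new jumps of $D^{(k)}$. Let $\chi$ be a cut-off supported in $(t_0,\tau')$ and equal to one at $x$ and on the support of $D$.

Fix $0<\varepsilon<1$ and real numbers $\xi_1,\xi_2$, with $\xi_2=0$ if $k\ge1$. Put

$$a=(1-\varepsilon)a_n,\qquad\lambda=\xi_1a^{k+1/2},\qquad K_0(y)=\frac{\sin y}{\pi y}.$$

For a finite set $N$ of jump points, and $\rho_c$ as in Proposition 5.2, define

$$g_n=\lambda(D-D^{>a})+\xi_1\sum_{c\in N}[D]_c(e_k-\rho_c)^{a,c}+\xi_2K_0^{a,x},\qquad z_n=g_n-\lambda D .$$

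The function $g_n$ has spectrum in $[-a,a]$, and we take its continuous version. By Lemma 4.1(c), $z_n$ is bounded in $L_2$. It tends weakly to zero, since each of its terms either concentrates at a point or has spectrum outside $(-a,a)$. For $N$ large enough, Lemmas 4.1(c) and 3.3 together with (4.1) give

$$\limsup_{n\to\infty}\int_J\frac{z_n^2}v\le\xi_1^2I+\frac{\xi_2^2}{\pi v(x)}+\varepsilon=:i_\varepsilon .\tag{5.2}$$

Put $q_n=\chi\cdot(g_n-\mu_n)$, where

$$\mu_n=\frac{\int\chi g_n}{\int\chi}=\frac{\int\chi z_n}{\int\chi}\to0 .$$

Then $\int q_n=0$ and $q_n-\lambda D=\chi\cdot(z_n-\mu_n)$. The primitives of these last functions are equicontinuous and tend to zero pointwise. Hence

$$\sup_{t\in J}\Big|\int_{t_0}^t(q_n-\lambda D)\Big|\to0 .\tag{5.3}$$

Consider the family

$$p_u=(f+uq_n,\ \theta+u\lambda,\ G_{\theta+u\lambda}),\qquad|u|\le u_n=n^{-1/2}\log n .$$

We have $\|q_n\|_\infty=O(a^{k+1})$ and

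$$\|q_n\|_\delta\le Ca^{k+1/2}e^{\delta a^r}=n^{(1-\varepsilon)^r/2+o(1)}.$$

Together with Lemma 3.1, these bounds show that $p_u\in V$ for all $|u|\le u_n$ once $n$ is large.

The functional $\Phi(p_u)$ is affine in $u$. By the Dirichlet–Jordan theorem, $(D-D^{>a})(x)\to D(x)$. The functions $e_k-\rho_c$ are bounded and vanish at infinity, and $x\notin N$ if $k=0$. The slope of $\Phi(p_u)$ is therefore

$$\alpha q_n(x)+\gamma\lambda=a^{k+1/2}\big\{\xi_1(\alpha D(x)+\gamma)+\xi_2\alpha/\pi+o(1)\big\}.\tag{5.4}$$

**Proposition 5.3.** *The Fisher information about $u$ in one observation is at most $i_\varepsilon+o(1)$, uniformly in $|u|\le u_n$.*

PROOF. Let $\vartheta=\theta+u\lambda$, $B_\vartheta=\varphi_\vartheta(\bar G_\vartheta)$ and $\Gamma_\vartheta=\varphi_\vartheta^{-1}$. Consider a triple $(f^\circ,\vartheta,G_\vartheta)$, and write $y=\bar F^\circ(z)$. By (2.2) and the chain rule for functions of bounded variation, the law of an observation with $Z=z\in J$ has three parts.

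- For $\Delta=1$, its Lebesgue density is $f^\circ(z)\,w_\vartheta(y)\,|\Gamma_\vartheta'(\varphi_\vartheta(y)+B_\vartheta(z))|$.
- For $\Delta=0$ and $z<\tau$, its density with respect to $dB_\vartheta$ is $\int_0^1|\Gamma_\vartheta'(\varphi_\vartheta(y)+sB_\vartheta(z)+(1-s)B_\vartheta(z-))|\,ds$.
- At $z=\tau$ it has mass $\Gamma_\vartheta(\varphi_\vartheta(y)+B_\vartheta(\tau))$.

Each expression has the form $f^\circ(z)^\Delta\exp\Lambda(y,\vartheta)$. Here $\Lambda$ also depends on $(z,\Delta)$. Its first and second derivatives in $(y,\vartheta)$ are uniformly bounded as long as $y$ stays away from zero.

By Lemma 3.1(a), the choice $f^\circ=f_\vartheta$ gives the law at $u=0$. Let $Q_n(t)=\int_{t_0}^tq_n$. The log-likelihood ratio of $p_u$ to $p$ is zero when $Z<t_0$. Otherwise it equals

$$\Delta\log\frac{f+uq_n}{f_\vartheta}+\Lambda(\bar F-uQ_n,\vartheta)-\Lambda(\bar F_\vartheta,\vartheta),$$

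with all functions evaluated at $Z$. Its derivative in $u$ is

$$\Delta\,\frac{q_n-\lambda D}f(Z)+O\Big(\Big|\int_{t_0}^Z(q_n-\lambda D)\Big|\Big)+O\big(u_n(\lambda^2+\|q_n\|_\infty^2)\big).$$

Both remainders are uniformly $o(1)$, the first by (5.3). The density of the uncensored observations under $p_u$ is $h(1+o(1))$, and $h/f^2=1/v$. The claim now follows from (5.2). □

Apply the van Trees inequality (Gill and Levit (1995)) with the prior density $u_n^{-1}\cos^2(\pi u/(2u_n))$ on $[-u_n,u_n]$. It bounds the Bayes risk below by the square of (5.4) divided by $n(i_\varepsilon+o(1))+\pi^2u_n^{-2}$. Since $u_n^{-2}=o(n)$,

$$\liminf_{n\to\infty}\frac{n\,r_n(V)}{a_n^{2k+1}}\ge(1-\varepsilon)^{2k+1}\,\frac{\{\xi_1(\alpha D(x)+\gamma)+\xi_2\alpha/\pi\}^2}{\xi_1^2I+\xi_2^2/(\pi v(x))+\varepsilon}.$$

Let $\varepsilon\to0$ and take the supremum over the admissible $(\xi_1,\xi_2)$. The result is $\sigma^2(p_0)$. □

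PROOF OF THEOREM 2.3. For any two triples, put

$$d=\ell_1-\ell_2,\qquad m=\log\frac{f_1w_1(\bar F_1)}{f_2w_2(\bar F_2)}.$$

Both functions are infinitely differentiable, and by their definition

$$\big(\varphi_2(\bar F_1)\big)'=e^{m-d(\bar F_1)}\big(\varphi_2(\bar F_2)\big)' .\tag{5.5}$$

If the two laws agree, (2.2) gives $d(S)=m$ almost everywhere, and hence everywhere on $J$ by one-sided continuity. By (2.2) again, $S$ and $G_1$ have the same singular points.

(a) Let $c$ be a singular point. If $S$ jumps at $c$, then $d(S(c-))=d(S(c))$, so $d'$ has a zero in $(S(c),S(c-))$. If $S$ is continuous at $c$, then $d'(S(c))=0$, since otherwise $S=d^{-1}\circ m$ would be smooth near $c$. As $S$ is strictly decreasing, distinct singular points give distinct zeros.

If $d'$ is analytic and has infinitely many zeros in the compact set $[S(\tau),S(t_0)]\subset(0,1)$, it vanishes identically. The generators are then proportional, and (2.3) determines both margins.

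(b) Here $d$ is constant on the interval $S(J)$, and $m$ equals the same constant. Since $S\le\bar F_1\le S(t_0)$, we have $\bar F_1(J)\subset S(J)$. The exponential factor in (5.5) is thus equal to one. As $F_1(t_0)=F_2(t_0)$, it follows that $F_1=F_2$ on $J$. □

PROOF OF THEOREM 2.4. Constants now depend only on $M,P,\delta,r$ and $J$, and $\|\cdot\|$ is the supremum norm. The main step is a stability estimate.

**Proposition 5.4.** *Let $0<\varepsilon\le1$ and $L=2+|\log\varepsilon|$. If two members of $\mathcal R_M$ satisfy $\|S_1-S_2\|+\|H_1-H_2\|\le\varepsilon$ on $J$, then $\|f_1-f_2\|\le\varepsilon L^C$ on $J$.*

PROOF. Suppose that $|g^{(j)}|\le C^{j+1}(j!)^{1/r}$ for all $j$, on an interval of length at least $1/C$. Then

$$\|g'\|\le L^C(\|g\|+\varepsilon).\tag{5.6}$$

Indeed, on subintervals of length $L^{-1/r}/C$, the Taylor polynomial of degree $\lceil L\rceil$ approximates both $g$ and $g'$ within $C\varepsilon$. Markov's inequality for polynomials then gives (5.6).

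Members of $\mathcal F_\delta$ satisfy such derivative bounds, by Fourier inversion, and bounds of this form are preserved by products and compositions. So (5.6) applies to $F_1-F_2$ and $m'$ on $J$. With $S=S_1$, it also applies to $d'$ on $S(J)$, an interval of length at least $\int_Jh_1\ge1/C$.

Put

$$u=m-d(S),\qquad W=\|m'\|_J+\|d'\|_{S(J)}.$$

By (2.2), $h_2e^u=h_1+O(\varepsilon)$. Hence the integral of $h_2(e^u-1)$ over any subinterval of $J$ is $O(\varepsilon)$. The function $u$ is bounded and continuous, and $h_2\ge1/C$. Each subinterval of length $\eta$ therefore contains a point where $|u|\le C\varepsilon/\eta$. Since $S$ is Hölder continuous with exponent $1/M$,

$$\|u\|\le C(\varepsilon/\eta+W\eta^{1/M}),\qquad0<\eta\le|J| .\tag{5.7}$$

We claim that $W\le\varepsilon L^C$. We may assume $W>\varepsilon$. Put $\zeta=\|u\|/W$. Taking $\eta=|J|(\varepsilon/W)^{1/2}$ in (5.7) gives $\zeta\le C(\varepsilon/W)^{1/(2M)}$. It therefore suffices to prove that $\zeta\ge L^{-C}$.

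Let $m_*=m/W$, $d_*=d/W$ and $\nu=\|d_*'\|_{S(J)}$. Then

$$\|m_*'\|+\nu=1,\qquad\|m_*-d_*(S)\|=\zeta,\qquad\|m_*''\|+\|d_*''\|\le L^C,$$

the last by (5.6). If $\nu<1/2$, then $|m_*'|\ge1/4$ on an interval of length $L^{-C}$. The oscillation of $m_*$ is at most $\nu+2\zeta$, so in every case $\nu+2\zeta\ge L^{-C}$. We may thus assume that $\nu\ge L^{-C}$.

It follows that $|d_*'|\ge\nu/2$ on an interval $\Sigma\subset S(J)$ of length $L^{-C}$. Let $J_0$ be the preimage under $S$ of the middle third of $\Sigma$. By Hölder continuity, $|J_0|\ge L^{-C}$. We may assume $\zeta<\nu|\Sigma|/6$, since otherwise we are done. Then

$$S^\circ=(d_*|_\Sigma)^{-1}\circ m_*$$

is defined on $J_0$. It satisfies $|S^\circ-S|\le2\zeta/\nu$, and its first two derivatives are bounded by $L^C$.

Now $\bar G_1=\varphi_1^{-1}(\varphi_1(S)-\varphi_1(\bar F_1))$. Extend $\varphi_1^{-1}$ from $[0,\varphi_1(1/M)]$ to the line with two bounded derivatives, and replace $S$ by $S^\circ$ in this formula. We find that, on $J_0$, $G_1$ is within $L^C\zeta$ of a function whose second derivative is bounded by $L^C$. The last condition of Definition 2.4 gives

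$$\eta^{2-1/M}/M\le L^C(\eta^2+\zeta),\qquad0<\eta\le|J_0| .$$

Taking for $\eta$ a sufficiently high power of $1/L$ yields $\zeta\ge L^{-C}$. The claim is proved.

By the claim and (5.7) with $\eta=|J|$, the function $d$ on $S(J)$ and the function $m$ on $J$ are within $\varepsilon L^C$ of one constant. Since $\bar F_1(J)\subset S(J)$ and $|F_1-F_2|(t_0)\le\varepsilon$, integration of (5.5) gives $\|F_1-F_2\|\le\varepsilon L^C$. One more application of (5.6) finishes the proof. □

To prove the theorem, fix a countable subset of $\mathcal R_M$ whose pairs $(S,H)$ are uniformly dense among all such pairs. Take the first member whose distance to the empirical pair is within $1/n$ of the infimum, and let $f_n^*$ be its density.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-C/n$ the pair $(S,H)$ of this member is within $C\sqrt{(\log n)/n}$ of the true pair. On that event, for large $n$, Proposition 5.4 applies. On its complement, and for bounded $n$, we use the fact that $\mathcal F_\delta$ is uniformly bounded. □
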